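\documentclass[12pt, reqno]{amsart}

\usepackage{amssymb, fullpage}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\CC}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\p}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\mult}{mult}
\DeclareMathOperator{\str}{str}
\DeclareMathOperator{\prank}{prank}
\DeclareMathOperator{\Res}{Res}

\begin{document}
\title{Inverse Littlewood-Offord problems for ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given complex matrices $v_1,\dots,v_n$, a number $R\ge0$, and independent uniform signs $\eta_1,\dots,\eta_n$, we describe the matrices in terms of the probability
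\[
\rho=\sup_x~\p\Bigg(\rank\Big(\sum_{j=1}^n\eta_jv_j-x\Big)\le R\Bigg).
\]
Modulo a linear space of matrices of rank at most $8R$, they span a space of dimension $O(\log(1/\rho))$. If $\rho\ge n^{-A}$ and $n$ is large, then modulo a linear space of matrices of rank $O_A(R)$, almost all of them lie in a generalised arithmetic progression of the optimal size found by Nguyen and Vu for $R=0$. The exact bounds of Erd\H os and of Stanley hold for $\rho$ once the ranks of the matrices, respectively of their differences, exceed an absolute multiple of $R$. No constant depends on $R$ or on the size of the matrices. The same results hold for the Hamming weight. With radii enlarged by a factor depending only on the degree, they hold for the strength of complex forms and the partition rank of complex tensors.
\end{abstract}

\maketitle

\section{Introduction}
\subsection{Background}
Let $E$ be a finite-dimensional complex vector space and let $V=(v_1,\dots,v_n)$ be a sequence in $E$. Let $\eta_1,\dots,\eta_n$ be independent and uniform on $\{-1,1\}$. For a set $K\subseteq E$, put
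\[
X_V=\sum_{j=1}^n\eta_jv_j,\qquad \rho^K(X_V)=\sup_{x\in E}\p\big(X_V\in x+K\big).
\]
The case $K=\{0\}$ is well understood. Erd\H os~\cite{Erd45} found the largest value of $\rho^{\{0\}}(X_V)$ for non-zero vectors, and Stanley~\cite{Sta80} found it for distinct vectors. Tao and Vu~\cite{TV09} showed that if $\rho^{\{0\}}(X_V)\ge n^{-A}$, then most of $V$ lies in a small generalised arithmetic progression. The optimal size of this progression is due to Nguyen and Vu~\cite{NV11}.

Inverse theorems for the Euclidean ball appear in~\cite{NV11,TV12}. Friedland, Giladi and Gu\'edon~\cite{FGG15} extended two of them, one producing a hyperplane and one producing a progression, to compact star-shaped sets. The basic non-convex example is the unit ball of $\ell_p^d$ with $0<p<1$. Their estimates depend on $d$ and on the constant $2^{1/p-1}$ in the quasi-triangle inequality.

Here we treat the endpoint $p=0$. As $p\to0$, the sum $\sum_j|x_j|^p$ tends to the Hamming weight of $x$, which is the number of its non-zero coordinates. The same sum over the singular values of a matrix tends to its rank. The limiting balls are still star-shaped, but they are unbounded and, unless they fill the space, have measure zero. The Esseen type inequality used in~\cite{FGG15} does not apply to them. We are led to the following problem.

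\medskip
\begin{center}
\emph{Suppose that $X_V$ often differs from a fixed matrix by a matrix of rank at most $R$.\\ Describe $V$ up to errors of rank $O(R)$.}
\end{center}
\medskip

The bounds must not depend on the size of the matrices, since otherwise every matrix is an admissible error. We obtain such bounds for the following class of distances.

\begin{defin}[Algebraic gauge]
For a non-zero polynomial $f$ on $E$ and $v\in E$, let $\deg_vf$ be the degree in $t$ of the polynomial $(y,t)\mapsto f(y+tv)$. An algebraic gauge is a function $E\to[0,\infty)$ of the form
\[
\|v\|=\sup_{f\in\mathcal F}\lambda_f\deg_vf,
\]
where $\mathcal F$ is a non-empty family of non-zero polynomials and $\lambda_f>0$.
\end{defin}

A gauge satisfies the triangle inequality, and $\|tv\|=\|v\|$ for $t\ne0$. The definition is modelled on the description of a norm as a supremum of linear functionals.

Recall that the \emph{strength} $\str(P)$ of a form $P$ of degree $d\ge2$ is the least number of terms in a representation $P=\sum_ig_ih_i$ by forms of positive degree. The \emph{partition rank} $\prank(T)$ of a $d$-linear form $T$ is defined in the same way, with $g_i$ and $h_i$ multilinear in complementary non-empty sets of the $d$ arguments.

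\begin{prop}\label{prop examples}
The Hamming weight on $\CC^N$ and the rank of complex matrices are algebraic gauges. On complex forms of degree $d\ge2$, in any number of variables, there is an algebraic gauge with
\[
\|P\|\le\str(P)\le C(d)\|P\|.
\]
The same is true of the partition rank on complex $d$-linear forms.
\end{prop}

Thus the three theorems below also apply to strength and partition rank, with the radii multiplied by $C(d)$. The theorems are stated in Section~\ref{sec results} and proved in Sections~\ref{sec proof subspace} and~\ref{sec proof gap}. Proposition~\ref{prop examples} is proved in Section~\ref{sec proof examples}.

\subsection*{Notations}
Unless stated otherwise, $\|\cdot\|$ is an arbitrary algebraic gauge on $E$, and $R\ge0$. We write
\[
K_R=\big\{v\in E~\big|~\|v\|\le R\big\},\qquad \rho_R(X_V)=\rho^{K_R}(X_V).
\]
For $I\subseteq\{1,\dots,n\}$, let $V_I=(v_j)_{j\in I}$. Conditioning on the other signs gives $\rho^K(X_V)\le\rho^K(X_{V_I})$. Terms of $V$ are counted with repetition, and bases taken from $V$ are \emph{disjoint} if their index sets are.

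Subspaces are complex linear subspaces. The dimension of an algebraic set is the largest dimension of its components. The order of vanishing of a polynomial $g$ at $x$ is $\mult_xg$, which is infinite if $g=0$. The letter $C$ stands for an absolute constant, and $C(\cdot)$ for a constant depending only on the listed parameters.

\section{Statement of the main results}\label{sec results}
\subsection{Concentration near a subspace}

The first theorem applies to all values of the probability, including exponentially small ones. Its proof rests on a Littlewood-Offord inequality for orders of vanishing.

\begin{prop}\label{prop mult}
Let $s$ be a positive even integer, and let $V$ be a sequence in $\CC^m$ which contains $ms$ disjoint bases. Then every non-zero polynomial $h$ on $\CC^m$ satisfies
\[
\E\mult_{X_V}h\le\frac{m}{\sqrt s}\,\deg h.
\]
\end{prop}

\begin{thm}\label{thm subspace}
Assume that $\rho_R(X_V)\ge\rho>0$, and let $k=\lceil\log_2(2/\rho)\rceil$.
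\begin{enumerate}
\item\label{part all} {\bf All the vectors:} There are subspaces $\Lambda\subseteq K_{8R}$ and $H\subseteq E$ such that every $v_j$ lies in $H+\Lambda$, and
\[
\rho\le(2/3)^{\dim H}.
\]
\item\label{part most} {\bf Most of the vectors:} For every real $n'>0$ there are subspaces $\Lambda\subseteq K_{40R}$ and $H\subseteq E$ such that all but at most $n'$ of the $v_j$ lie in $H+\Lambda$, and
\[
\rho\le\left(\frac{128\,k^5}{\sqrt{n'}}\right)^{\dim H}.
\]
\end{enumerate}
\end{thm}

Note that $\Lambda$ is a subspace, so every linear combination of the errors is small as well.

The two bounds have the right shape already for the Hamming weight and $R=0$. Linearly independent vectors give $\rho_0(X_V)=2^{-n}$. Taking $n/c$ copies of each of $c$ independent vectors gives a probability of order $n^{-c/2}$, so the square root in Part~\ref{part most} is optimal. We do not claim that the factor $k^5$ is needed.

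\begin{remark}
For the Hamming weight, a subspace $\Lambda\subseteq K_L$ is supported on at most $L$ coordinates. For the rank, the matrices in $\Lambda$, viewed as bilinear forms, all vanish on one product of two subspaces of codimension at most $L$, see~\cite{Fla62}. So the errors disappear after deleting $O(R)$ coordinates, or $O(R)$ rows and columns in suitable bases.
\end{remark}

For a matrix $T$ one has $\p(T\eta=0)\le2^{-\rank T}$, as observed by Odlyzko~\cite{Odl88}. Part~\ref{part all} extends this to tensors, with an exponent which is still linear in the rank.

\begin{cor}\label{cor tensor}
Let $T$ be a $d$-linear form on $\CC^{n_1}\times\dots\times\CC^{n_d}$, where $d\ge2$, and let $\eta^{1},\dots,\eta^{d-1}$ be independent uniform sign vectors. Then
\[
\p\big(T(\eta^1,\dots,\eta^{d-1},\cdot)=0\big)\le2^{1-\prank(T)/C(d)}.
\]
\end{cor}

\subsection{Approximate arithmetic progression}

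\begin{defin}[Generalised arithmetic progression, GAP]
A GAP of dimension $r$ is a set
\[
Q=\Bigg\{\sum_{i=1}^rx_ig_i~\Bigg|~x_i\in\Z,~|x_i|\le L_i\Bigg\}.
\]
It is proper if different choices of $(x_1,\dots,x_r)$ give different sums.
\end{defin}

\begin{thm}\label{thm gap}
Let $A>0$ and $0<\eps<1$, and let $n$ be sufficiently large in terms of $A$ and $\eps$ only. Assume that $\rho_R(X_V)\ge n^{-A}$, and let $n^\eps\le n'\le n$. Then there are a subspace $\Lambda\subseteq E$ and a proper GAP $Q\subseteq E$ of dimension $r$ with the following properties.
\begin{enumerate}
\item {\bf $\Lambda$ consists of small vectors:} Every $w\in\Lambda$ satisfies $\|w\|\le(40+6A/\eps)R$.
\item {\bf $Q$ has small dimension and cardinality:}
\[
r\le C(A,\eps),\qquad|Q|\le C(A,\eps)\,\frac{(n')^{-r/2}}{\rho_R(X_V)}.
\]
\item {\bf $Q$ approximates $V$:} All but at most $n'$ of the $v_j$ lie in $Q+\Lambda$.
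\end{enumerate}
\end{thm}

\begin{remark}
Conversely, suppose that all the $v_j$ lie in $Q+\Lambda$, where $Q$ is a proper GAP of dimension $r$ and $\Lambda\subseteq K_R$ is a subspace. By Chebyshev's inequality, with probability at least $1/2$ the sum $X_V$ lies in one of $C(r)n^{r/2}|Q|$ cosets of $\Lambda$. Hence $\rho_R(X_V)\ge n^{-r/2}/(2C(r)|Q|)$. This matches the theorem when $n'$ is proportional to $n$.
\end{remark}

\subsection{Sharp bounds}

Put $p_1(n)=2^{-n}\binom n{\lfloor n/2\rfloor}$. Let $p_2(n)$ be the value of $\rho^{\{0\}}(X_V)$ when $V$ consists of the $n$ integers from $-\lfloor(n-1)/2\rfloor$ to $\lfloor n/2\rfloor$. It is of order $n^{-3/2}$, see~\cite{SS65,Sta80}.

The theorems of Erd\H os and Stanley say that $\rho^{\{0\}}(X_V)\le p_1(n)$ for non-zero real numbers, and $\rho^{\{0\}}(X_V)\le p_2(n)$ for distinct real numbers. Both extend to vectors by applying a generic real linear functional. Both also hold for balls, with no error term.

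\begin{thm}\label{thm sharp}
There is an absolute constant $C_0$ such that the following holds for every algebraic gauge, every $R\ge0$ and every $n\ge1$.
\begin{enumerate}
\item If $\|v_j\|>C_0R$ for all $j$, then $\rho_R(X_V)\le p_1(n)$.
\item If $\|v_i-v_j\|>C_0R$ for all $i\ne j$, then $\rho_R(X_V)\le p_2(n)$.
\end{enumerate}
\end{thm}

Equality holds for suitable integer multiples of any vector $v$ with $\|v\|>C_0R$.

\begin{remark}
We have not found the best $C_0$, but it is at least $2$. Let $v_1,\dots,v_n$, $n\ge2$, be pairwise anticommuting $N\times N$ matrices with $v_j^2=\mathrm{Id}$. They and their differences are invertible. On the other hand, $X_V$ has trace zero and $X_V^2=n\,\mathrm{Id}$. So $X_V-\sqrt n\,\mathrm{Id}$ has rank $N/2$ for every choice of signs.
\end{remark}

\begin{remark}
The triangle inequality and invariance under dilations do not suffice for Theorem~\ref{thm sharp}, even if all balls are algebraic sets. Fix an odd prime $q\le n$, and let $\mathcal D$ be the set of vectors in $\{-1,0,1\}^n$ whose coordinate sum is divisible by $q$. Let $\ell(v)$ be the least number of vectors from $\mathcal D$ whose span contains $v\in\CC^n$.

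By Cramer's rule, $ae_j$ is an integer combination of elements of $\mathcal D$ for some integer $1\le a\le\ell(e_j)!$. Hence $\ell(e_j)!\ge q$, and $\ell(e_j)$ is as large as we wish. Yet for $V=(e_1,\dots,e_n)$ we have $\p(\ell(X_V)\le1)\ge\p(X_V\in\mathcal D)\to1/q$ as $n\to\infty$.
\end{remark}

\subsection{Comparing previous and new results}

Theorems~\ref{thm subspace} and~\ref{thm gap} are the counterparts at $p=0$ of the two theorems of~\cite{FGG15}. They do not contain those theorems, since a quasi-norm is not an algebraic gauge. For $R=0$, Theorem~\ref{thm gap} is the theorem of~\cite{NV11}, and Theorem~\ref{thm sharp} is the content of~\cite{Erd45,Sta80}. We use these results, and our contribution is the reduction to them. The first part of Theorem~\ref{thm sharp} can be compared with Kleitman's dimension-free theorem for normed spaces~\cite{Kle70}.

The closest earlier work concerns the probability that $X_V$ lies in an algebraic set. This was studied by Fox, Kwan and Spink~\cite{FKS23}. Grebennikov and Kwan~\cite{GK25} proved the bound $C(m,D)b^{-c/2}$ for a set of degree $D$ and codimension $c$ in $\CC^m$, when $V$ contains $b$ disjoint bases. For the matrices of rank at most $R$, both $m$ and $D$ are unbounded, and here they may be arbitrarily large compared with $n$. For the Hamming weight, Kwan and Sauermann~\cite{KS23} proved a Hal\'asz type inequality of the same nature as Part~\ref{part most} of Theorem~\ref{thm subspace}. Corollary~\ref{cor tensor} is a version for random signs of the comparison between partition rank and analytic rank over large finite fields~\cite{CM23}.

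The degree disappears from our estimates for the following reason. The equations of $K_{4R}$ may have a very large degree $D$, but they vanish to order $3D/4$ on $K_R$. So $D$ cancels when points are counted with multiplicity.

Several ingredients come from elsewhere. The quantity $\deg_vf$ is used as a rank in the theory of hyperbolic polynomials~\cite{Gur04}. Counting with multiplicities on a grid is the method of~\cite{DKSS13}. Passing from a variety of low rank tensors to its tangent space is an idea from the study of tensor ranks~\cite{Sch85,AKZ21,CM23}. The descent in the proof of Proposition~\ref{prop mult} is modelled on Philippon's zero estimates~\cite{Phi86} and Faltings' product theorem~\cite{Fal91}.

\section{Proof of Proposition~\ref{prop mult} and Theorem~\ref{thm subspace}}\label{sec proof subspace}

We need two standard facts. The first is B\'ezout's inequality with multiplicities, see~\cite[Sections~12.3 and~12.4]{Ful98}. If polynomials $g_1,\dots,g_m$ on $\CC^m$ have a finite non-empty set $Z$ of common zeros, then
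\begin{equation}\label{bezout}
\sum_{x\in Z}\prod_{i=1}^m\mult_xg_i\le\prod_{i=1}^m\deg g_i.
\end{equation}
For the second, let $\mathcal L$ be a finite-dimensional space of polynomials with common zero set $Z$, and let $X$ be an algebraic set. Then for generic $g_1,\dots,g_j\in\mathcal L$,
\begin{equation}\label{generic}
\dim\big\{x\in X\setminus Z~\big|~g_1(x)=\dots=g_j(x)=0\big\}\le\dim X-j.
\end{equation}
Here a negative dimension means that the set is empty. The reason is that each point outside $Z$ imposes $j$ independent conditions on $(g_1,\dots,g_j)$. We also use freely that composition with an affine map does not decrease orders of vanishing.

\begin{lem}\label{lem equations}
An algebraic gauge satisfies the triangle inequality. For every $\kappa>1$, the ball $K_{\kappa R}$ is the common zero set of finitely many forms of a common degree $D\ge1$, each of which vanishes to order at least $(1-1/\kappa)D$ at every point of $K_R$.
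\end{lem}

\begin{proof}
The polynomial $f(y+t_1u+t_2v)$ has degree $\deg_uf$ in $t_1$ and degree $\deg_vf$ in $t_2$. Setting $t_1=t_2$ gives $\deg_{u+v}f\le\deg_uf+\deg_vf$, and the first claim follows.

For $f\in\mathcal F$, $y\in E$ and an integer $j>\kappa R/\lambda_f$, let $g(v)$ be the coefficient of $t^j$ in $f(y+tv)$. It is a form of degree $j$, possibly zero. The common zero set of all these forms is $K_{\kappa R}$.

Let $x\in K_R$. Then $g(x+h)$ is the sum over $a$ of the coefficients of $t_1^at_2^{j-a}$ in $f(y+t_1x+t_2h)$. Such a coefficient is homogeneous of degree $j-a$ in $h$. It vanishes unless $a\le\deg_xf\le R/\lambda_f<j/\kappa$. Therefore $\mult_xg\ge(1-1/\kappa)j$.

By Hilbert's basis theorem, finitely many of the forms suffice. Replacing them by powers makes their degrees equal.
\end{proof}

\begin{lem}\label{lem tangent}
Let $\Phi:W\to E$ be linear, and let $Z\subseteq W$ be a non-empty algebraic set of codimension $c$ with $\Phi(Z-Z)\subseteq K_L$. Then $K_L$ contains a subspace of $\Phi(W)$ of codimension at most $c$.
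\end{lem}

\begin{proof}
Let $z$ be a smooth point of a component of $Z$ of codimension $c$. Every tangent vector at $z$ is a limit of vectors $(z'-z)/t$ with $z'\in Z$. The set $K_L$ is invariant under dilations, and it is closed by Lemma~\ref{lem equations}. So it contains the image of the tangent space.
\end{proof}

The auxiliary space $H$ in the next lemma is needed only for Theorem~\ref{thm sharp}.

\begin{lem}\label{lem cube}
Let $u_1,\dots,u_\ell,x_0\in E$, and let $H\subseteq E$ be a subspace with $H\cap K_{8R}=\{0\}$. Define $\Phi:\CC^\ell\times H\to E$ by $\Phi(x,h)=\sum_ix_iu_i+h$. Assume that $N\ge1$ points of $\{-1,1\}^\ell\times H$ are mapped into $x_0+K_R$. Then there is an integer $c\ge0$ with
\[
N\le2^{\ell+\dim H}(2/3)^c
\]
such that $K_{8R}$ contains a subspace of codimension at most $c$ in the image of $\Phi$.
\end{lem}

\begin{proof}
Put $m=\ell+\dim H$. Let $c$ be the codimension of $Z=\Phi^{-1}(x_0+K_{4R})$. Lemma~\ref{lem tangent} gives the subspace, and it remains to bound $N$.

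By Lemma~\ref{lem equations}, $Z$ is the common zero set of a space $\mathcal L$ of polynomials of degree at most $D$, which vanish to order at least $3D/4$ at our $N$ points. Since $H\cap K_{8R}=\{0\}$, the projection of $Z$ to $\CC^\ell$ is injective. Hence $c\ge\dim H$, and $Z$ meets $Y=\{-1,1\}^\ell\times H$ in a finite set.

Take $m-c$ generic linear combinations of the quadrics $x_i^2-1$, and let $X$ be their common zero set. These quadrics have common zero set $Y$, and $\dim Y\le c$. Applying~\eqref{generic} to the whole space and to $Z$, we find that $\dim X\le c$ and that $X\cap Z$ is finite.

Now add $c$ generic elements of $\mathcal L$. By~\eqref{generic} again, the resulting $m$ polynomials have finitely many common zeros, and our $N$ points are among them. Thus~\eqref{bezout} gives
\[
N(3D/4)^c\le2^{m-c}D^c,
\]
which is the required bound.
\end{proof}

The following form of Hal\'asz' inequality~\cite{Hal77} is due to Ferber, Jain and Zhao~\cite{FJZ22}. We recall its short proof.

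\begin{lem}\label{lem halasz}
If $s$ is a positive even integer and a sequence $V$ in $\CC^j$ contains $s$ disjoint bases, then $\rho^{\{0\}}(X_V)\le s^{-j/2}$.
\end{lem}

\begin{proof}
We may assume that $V$ is the union of the bases $B_1,\dots,B_s$. It generates a finitely generated free abelian group. Let $\varphi_i$ be the characteristic function of $X_{B_i}$ on the dual torus, and note that it is real. By Fourier inversion and H\"older's inequality,
\[
\p(X_V=x)\le\int\prod_{i=1}^s|\varphi_i|\le\prod_{i=1}^s\left(\int\varphi_i^s\right)^{1/s}.
\]
Each integral on the right is the probability that $s$ independent copies of $X_{B_i}$ add up to zero. It equals $\big(2^{-s}\binom s{s/2}\big)^j\le s^{-j/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop mult}]
We may assume that $h$ is not constant. Put $\beta=s^{-1/2}$. Split $V$ into $m$ parts, each containing $s$ disjoint bases, and let $Y_1,\dots,Y_m$ be the corresponding random sums. Applying Lemma~\ref{lem halasz} in a quotient space, we have
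\begin{equation}\label{cosets}
\p(Y_j\in y+U)\le\beta^{\operatorname{codim}U}
\end{equation}
for every subspace $U\subseteq\CC^m$ and every $y$.

Let $h_0=h$. Let $h_j(x)$ be the product of $h_{j-1}(x+Y_j)$ over all choices of the signs in $Y_j$. Define $F_j(x)=\mult_xh_j/\deg h_j$. Then
\[
F_j(x)=\E F_{j-1}(x+Y_j).
\]
We show by induction that the algebraic set
\[
Z_j=\big\{x~\big|~F_j(x)>j\beta\big\}
\]
has dimension at most $m-j-1$. For $j=m$ this says that $Z_m$ is empty, and the proposition is the inequality $F_m(0)\le m\beta$. For $j=0$ it holds because $h\ne0$.

Assume that $\dim Z_{j-1}\le m-j$, where $1\le j\le m$. For an irreducible variety $W$ of dimension $m-j$, put
\[
e(W)=\max\Big\{0,\ \min_{x\in W}F_{j-1}(x)-(j-1)\beta\Big\}.
\]
If $e(W)>0$, then $W$ is a component of $Z_{j-1}$. We claim that
\begin{equation}\label{excess}
\sum_We(W)^j\le1.
\end{equation}
We may assume that the sum is not zero. Let $D=\deg h_{j-1}$. The set $Z_{j-1}$ is the common zero set of the partial derivatives of $h_{j-1}$ of order at most $(j-1)\beta D$. Each of them has degree at most $D$, and vanishes to order at least $e(W)D$ at every point of $W$.

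A generic affine subspace $\Pi$ of dimension $j$ meets $Z_{j-1}$ in a finite set. It meets each component of dimension $m-j$, and no two of them at the same point. By~\eqref{generic}, $j$ generic combinations of the above derivatives have finitely many common zeros on $\Pi$. Applying~\eqref{bezout} on $\Pi$ gives $\sum_W(e(W)D)^j\le D^j$, which is~\eqref{excess}.

Suppose now that $\dim Z_j\ge m-j$, and choose an irreducible variety $W\subseteq Z_j$ of dimension $m-j$. On each translate of $W$, the function $F_{j-1}$ equals its minimum on a non-empty Zariski open subset. Since $Y_j$ takes finitely many values, a generic $x\in W$ satisfies
\[
j\beta<F_j(x)=\E\min_{W+Y_j}F_{j-1}.
\]
Therefore $\E\,e(W+Y_j)>\beta$.

On the other hand, the stabiliser $\{y~|~W+y=W\}$ is a Zariski closed subgroup of $\CC^m$, hence a subspace. Its dimension is at most $m-j$. By~\eqref{cosets}, the random variety $W+Y_j$ takes each value with probability at most $\beta^j$. So~\eqref{excess} gives $\E\,e(W+Y_j)^j\le\beta^j$. This contradicts Jensen's inequality, and the induction is complete.
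\end{proof}

The next lemma replaces one ball of probability $\rho$ by a few balls which together have probability $1/2$. Its second half is Ruzsa's covering argument, see~\cite[Section~2.4]{TVBook}.

\begin{lem}\label{lem cover}
Assume that $\rho_R(X_{V_I})\ge\rho$, and let $I=I_1\cup\dots\cup I_k$ be a partition with $2^{-k}\le\rho/2$. Then there are an index $l$ and a set $F\subseteq\spn V_{I_l}$ such that $|F|\le2k/\rho$ and
\[
\p\big(X_{V_{I_l}}\in F+K_{2R}\big)\ge1/2.
\]
\end{lem}

\begin{proof}
Let $\mathcal A\subseteq\{-1,1\}^I$ be a set of probability at least $\rho$ on which $X_{V_I}$ lies in a fixed translate of $K_R$. The \emph{fibre} of a pattern $z\in\{-1,1\}^{I_l}$ is the set of patterns on $I\setminus I_l$ which extend $z$ to an element of $\mathcal A$. Call $z$ \emph{heavy} if its fibre has probability at least $\rho/(2k)$.

If the heavy patterns had probability less than $1/2$ for every $l$, then by independence
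\[
\p(\mathcal A)<2^{-k}+k\cdot\frac\rho{2k}\le\rho.
\]
So for some $l$ they have probability at least $1/2$. For this $l$, take a maximal family of heavy patterns with pairwise disjoint fibres. It has at most $2k/\rho$ members. Let $F$ be the set of their sums. The fibre of any heavy pattern meets the fibre of a member of the family, and then the two sums differ by an element of $K_R-K_R\subseteq K_{2R}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm subspace}]
\emph{Proof of Part~\ref{part all}.} Apply Lemma~\ref{lem cube} to $v_1,\dots,v_n$, with the auxiliary space equal to $\{0\}$ and $N\ge2^n\rho$. We obtain $c$ with $\rho\le(2/3)^c$, and a subspace $\Lambda\subseteq K_{8R}$ of codimension at most $c$ in $\spn V$. Take a complement of $\Lambda$ in $\spn V$ as $H$.

\medskip
\noindent\emph{Proof of Part~\ref{part most}.} We may assume that $\sqrt{n'}>128k^5$, since otherwise the claim follows from Part~\ref{part all}. Put
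\[
s=2\left\lfloor\frac{n'}{16k^4}\right\rfloor,\qquad b=2k^2s,
\]
so that $n'/(16k^4)\le s\le n'/(8k^4)$. By Part~\ref{part all}, there is a subspace $\Lambda_1\subseteq K_{8R}$ modulo which $V$ spans a space of dimension at most $2k$.

We first pass to a subsequence with many bases. Start with $I=\{1,\dots,n\}$. If the span of $V_I$ modulo $\Lambda_1$ is not zero, take a maximal family of disjoint bases of it from $V_I$. If the family has fewer than $b$ members, remove them from $I$ and repeat. By maximality, the dimension drops in each round. So at most $(2k)^2b\le n'$ indices are removed in total.

For the final set $I$, write $U=\Lambda_1+\spn V_I=W\oplus\Lambda_1$. Let $\pi:U\to W$ be the projection, and let $m=\dim W\le2k$. If $m=0$, we are done with $H=\{0\}$. Otherwise $\pi(V_I)$ contains $b$ disjoint bases of $W$.

Split $I$ into $k$ parts, each containing $2ks\ge ms$ of these bases, and apply Lemma~\ref{lem cover}. Put $\Gamma=\pi(U\cap K_{2R})$. We obtain a part $J$ and a set $F\subseteq W$ of cardinality $N\le2k/\rho$ such that
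\begin{equation}\label{covered}
\p\big(\pi(X_{V_J})\in F+\Gamma\big)\ge1/2.
\end{equation}
Define
\[
Z=\big\{u\in W~\big|~u+\Lambda_1\subseteq K_{20R}\big\}.
\]
This is an algebraic set containing $0$. Let $c$ be its codimension in $W$. Lemma~\ref{lem tangent}, applied to $Z+\Lambda_1\subseteq U$, gives a subspace $\Lambda\subseteq K_{40R}$ of codimension at most $c$ in $U$. Let $H$ be a complement. It remains to show that $\rho\le(128k^5/\sqrt{n'})^c$, and we may assume that $c\ge1$.

For $u\in\Gamma$ we have $u+\Lambda_1\subseteq K_{10R}$. Let $g$ run over the forms which Lemma~\ref{lem equations} gives for the pair $K_{10R}\subseteq K_{20R}$. The polynomials $u\mapsto g(u+w)$, $w\in\Lambda_1$, have common zero set $Z$ and vanish on $\Gamma$ to order at least $\frac12\deg g$. Their span contains their homogeneous components, as one sees by replacing $w$ with $tw$ and expanding in $t$.

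Taking powers of these components, we find that $Z$ is cut out by forms of a common degree $D$ which vanish on $\Gamma$ to order at least $D/2$. By~\eqref{generic}, $c$ generic combinations $g_1,\dots,g_c$ of them have a zero set of codimension $c$. So they form a regular sequence. Let $\mathfrak a$ be the ideal they generate. Every element of $\mathfrak a$ vanishes on $\Gamma$ to order at least $D/2$.

We now construct one polynomial which vanishes to this order on all of $F+\Gamma$. Among the polynomials of degree at most $M$, those in $\mathfrak a$ form a subspace whose codimension is the coefficient of $t^M$ in $(1-t^D)^c/(1-t)^{m+1}$. This is at most $D^c\binom{M+m-c}{m-c}$. Take $M=\lfloor mDN^{1/c}\rfloor$. Then
\[
\binom{M+m}m\Big/\binom{M+m-c}{m-c}\ge\left(1+\frac Mm\right)^c>ND^c.
\]
Hence there is a non-zero polynomial $h$ of degree at most $M$ with $h(\cdot+a)\in\mathfrak a$ for every $a\in F$. By~\eqref{covered} and Proposition~\ref{prop mult},
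\[
\frac D4\le\E\mult_{\pi(X_{V_J})}h\le\frac{m^2DN^{1/c}}{\sqrt s}.
\]
Thus $N^{-1/c}\le4m^2/\sqrt s\le64k^4/\sqrt{n'}$. Finally,
\[
\rho\le\frac{2k}N\le2k\left(\frac{64k^4}{\sqrt{n'}}\right)^c\le\left(\frac{128k^5}{\sqrt{n'}}\right)^c.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm gap} and Theorem~\ref{thm sharp}}\label{sec proof gap}

Once the dimension is bounded, a ball can be replaced by a subspace with no loss in probability.

\begin{lem}\label{lem span}
Let $U$ be a subspace containing $V_I$, and let $\Lambda_0\subseteq K_L$ be a subspace of $U$ of codimension at most $c$. Then there is a subspace $\Lambda\subseteq K_{L+2cR}$ with
\[
\rho_R(X_V)\le\rho^\Lambda(X_{V_I}).
\]
\end{lem}

\begin{proof}
Let $\Lambda=\Lambda_0+\spn(U\cap K_{2R})$. It is spanned by $\Lambda_0$ and at most $c$ vectors from $K_{2R}$, so it lies in $K_{L+2cR}$. Two values of $X_{V_I}$ in the same translate of $K_R$ differ by an element of $U\cap K_{2R}$. Hence they lie in the same coset of $\Lambda$.
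\end{proof}

We use the theorem of Nguyen and Vu in the following form. See also~\cite{Tao17}.

\begin{thm}[\cite{NV11}]\label{thm NV}
Let $A>0$ and $0<\eps<1$, let $n$ be large, and let $n^\eps\le n'\le n$. Let $V$ be a sequence of $n$ elements of a torsion-free abelian group with $\rho=\rho^{\{0\}}(X_V)\ge n^{-A}$. Then all but at most $n'$ terms of $V$ lie in a proper GAP of dimension $r\le C(A,\eps)$ and cardinality at most $C(A,\eps)\rho^{-1}(n')^{-r/2}$.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm gap}]
Apply Part~\ref{part most} of Theorem~\ref{thm subspace} with $\rho=n^{-A}$ and with $n^\eps/2$ exceptions. For large $n$ we have $128k^5/\sqrt{n^\eps/2}\le n^{-\eps/3}$, and therefore $\dim H\le3A/\eps$.

Let $I$ be the set of non-exceptional indices. Lemma~\ref{lem span} gives a subspace $\Lambda\subseteq K_{(40+6A/\eps)R}$ with
\[
\rho^\Lambda(X_{V_I})\ge\rho_R(X_V)\ge|I|^{-2A}.
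\]
For large $n$ we also have $|I|^{\eps/2}\le n'/2\le|I|$. So Theorem~\ref{thm NV} applies to the image of $V_I$ in $E/\Lambda$, with $n'/2$ exceptions. It gives a proper GAP of the required dimension and cardinality. Lifting its generators to $E$ gives a proper GAP $Q$ of the same cardinality. At most $n^\eps/2+n'/2\le n'$ of the $v_j$ lie outside $Q+\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm sharp}]
We prove both parts together, writing $p$ for $p_1$ or $p_2$. The constant $C_0$ is chosen so large that $C_0R$ is at least each of the radii below. If $\Lambda\subseteq K_{C_0R}$ is a subspace, then the images of the $v_j$ in $E/\Lambda$ are non-zero in the first case and distinct in the second. By the theorems of Erd\H os and Stanley,
\begin{equation}\label{classical}
\rho^\Lambda(X_{V_I})\le p(|I|)\qquad\text{for every non-empty }I.
\end{equation}

Suppose that $\rho_R(X_V)>p(n)$. We will find a space containing \emph{all} of $V$ which has a subspace of codimension at most $C$ inside $K_{CR}$. Lemma~\ref{lem span} and~\eqref{classical} then give $\rho_R(X_V)\le p(n)$, a contradiction. For bounded $n$, we can take $\spn V$ and its zero subspace. So let $n$ be large.

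Since $p(n)\ge n^{-2}$, we can apply Part~\ref{part most} of Theorem~\ref{thm subspace} with $\rho=n^{-2}$ and $n'=n/2$. Here $128k^5/\sqrt{n'}\le n^{-1/3}$. We obtain a set $I$ with $|I|\ge n/2$, a space $U$ containing $V_I$, and a subspace $\Lambda\subseteq K_L$ of codimension at most $6$ in $U$, where $L=40R$.

As long as some $u\in U\setminus\Lambda$ has $\|u\|\le16L$, replace $\Lambda$ by $\Lambda+\CC u$ and $L$ by $17L$. After at most six steps,
\begin{equation}\label{gap in gauge}
\Lambda\subseteq K_L,\qquad U\cap K_{16L}=\Lambda,\qquad R\le L\le CR.
\end{equation}
Let $H$ be a complement of $\Lambda$ in $U$, so that $\dim H\le6$ and $H\cap K_{16L}=\{0\}$.

Choose $x_0$ with $\p(X_V\in x_0+K_R)>p(n)$, and put $\ell=n-|I|$. Let $\mathcal B\subseteq\{-1,1\}^\ell$ be the set of sign patterns outside $I$ which are compatible with this event. Given such a pattern, the event confines $X_{V_I}$ to one coset of $\Lambda$, because $U\cap K_{2R}\subseteq\Lambda$. By~\eqref{classical},
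\[
p(n)<2^{-\ell}|\mathcal B|\,p(|I|).
\]
Since $|I|\ge n/2$ and $p(n)$ is of order $n^{-1/2}$ or $n^{-3/2}$, it follows that $|\mathcal B|\ge2^\ell/C$.

For each $x\in\mathcal B$, choose compatible signs on $I$, and let $h$ be the component in $H$ of the resulting value of $X_{V_I}$. Then
\[
\Big\|\sum_{j\notin I}x_jv_j+h-x_0\Big\|\le R+L\le2L.
\]
So Lemma~\ref{lem cube} applies with radius $2L$ and $N=|\mathcal B|$. It gives $(3/2)^c\le2^{\ell+6}/|\mathcal B|\le C$, and a subspace $\Lambda'\subseteq K_{16L}$ of codimension at most $c$ in $H+\spn(v_j)_{j\notin I}$. The subspace $\Lambda+\Lambda'$ lies in $K_{17L}$ and has codimension at most $c$ in $U+\spn V$. This is what we needed.
\end{proof}

\section{Proof of Proposition~\ref{prop examples} and Corollary~\ref{cor tensor}}\label{sec proof examples}

We use two known comparisons between ranks and codimensions.

\begin{thm}\label{thm ranks}
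Let $d\ge2$.
\begin{enumerate}
\item\label{birch} {\rm(\cite{Sch85,KLP21})} For a complex form $P$ of degree $d$,
\[
\str(P)\le C(d)\operatorname{codim}\{\nabla P=0\}.
\]
\item\label{geometric} {\rm(\cite{CM23})} For a complex $d$-linear form $T$,
\[
\prank(T)\le C(d)\operatorname{codim}\big\{(x^1,\dots,x^{d-1})~\big|~T(x^1,\dots,x^{d-1},\cdot)=0\big\}.
\]
\end{enumerate}
\end{thm}

Let $\Res$ be the resultant of $j$ forms of degree $e\ge1$ on $\CC^j$. It is an irreducible homogeneous polynomial of degree $je^{j-1}$ in their coefficients. It vanishes exactly when the forms have a common non-zero root, see~\cite[Chapter~13]{GKZ94}.

\begin{lem}\label{lem res}
Let $G=(gh_1,\dots,gh_j)$ be a system of forms of degree $e$ with a common factor $g$ of degree $a\ge1$. Then $\deg_G\Res\le e^j$.
\end{lem}

\begin{proof}
The polynomial $\Res(F+tG)$ is irreducible in $(F,t)$, since it is obtained from $\Res(F)$ by a linear change of variables. So for generic $F=(F_1,\dots,F_j)$ it has $\deg_G\Res$ distinct roots $t$, and also $\Res(F)\ne0$.

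For each root $t$, choose $x\ne0$ with $F(x)+tG(x)=0$. Then $g(x)\ne0$. Choose $u$ with $u^a=tg(x)$. The projective point $[x:u]$ determines $t$, and it is a common zero of the $j$ forms $F_i(x)+u^ah_i(x)$ of degree $e$. Their zero set misses the hyperplane $u=0$, so it is finite. By B\'ezout's theorem it has at most $e^j$ points.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop examples}]
For $f(y)=y_1\cdots y_N$, the number $\deg_vf$ is the Hamming weight of $v$. For a square matrix $v$ we have $\deg_v\det=\rank v$, as one sees by bringing $v$ to diagonal form with row and column operations. So the family of all minors, with $\lambda_f=1$, gives the rank.

For strength, put $e=d-1$. For $1\le j\le N$ and every injective linear map $S:\CC^j\to\CC^N$, define a polynomial on the forms of degree $d$ on $\CC^N$ by
\[
f_S(P)=\Res\big(\nabla(P\circ S)\big),\qquad\lambda_{f_S}=\frac1{2e^j}.
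\]
It is non-zero and homogeneous of degree $je^{j-1}$. Since $\nabla(gh)=g\nabla h+h\nabla g$, Lemma~\ref{lem res} and the triangle inequality give $\|gh\|\le1$. Hence $\|P\|\le\str(P)$.

Conversely, let $P\ne0$, and let $j$ be the codimension of $\{\nabla P=0\}$. A generic subspace of dimension $j$ meets this cone only at $0$. By Bertini's theorem, for generic $S$ the gradient of $P\circ S$ vanishes only at $0$. Then $f_S(P)\ne0$, so $\deg_Pf_S=je^{j-1}$ and $\|P\|\ge j/(2e)$. Part~\ref{birch} of Theorem~\ref{thm ranks} gives $\str(P)\le C(d)\|P\|$.

Finally, a $d$-linear form $T$ is a form of degree $d$ on the direct sum of its $d$ spaces. Taking the multilinear component of a representation $T=\sum_ig_ih_i$ shows that
\[
\str(T)\le\prank(T)\le2^d\str(T).
\]
The restriction of an algebraic gauge to a subspace is again an algebraic gauge, defined by the non-zero restrictions of all translates of the polynomials in $\mathcal F$. This proves the last claim.
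\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor tensor}]
It suffices to show that if the probability is at least $2^{-k}$ for a real $k\ge1$, then $\prank(T)\le C(d)k$. We use induction on $d$. The case $d=2$ is Odlyzko's bound.

Let $d\ge3$. With probability at least $2^{-k-1}$, the vector $\eta^1$ is such that the conditional probability of the event is at least $2^{-k-1}$. For these $\eta^1$, the induction hypothesis gives $\prank T(\eta^1,\cdot,\dots,\cdot)\le C(d)k$.

Apply Part~\ref{part all} of Theorem~\ref{thm subspace} to $v_j=T(e_j,\cdot,\dots,\cdot)$, with the gauge of Proposition~\ref{prop examples}. Taking the preimage of $\Lambda$, we obtain a subspace $W\subseteq\CC^{n_1}$ of codimension at most $2(k+1)$ such that
\[
\prank T(w,\cdot,\dots,\cdot)\le C(d)k\qquad\text{for all }w\in W.
\]
Fix $w\in W$. In each term of a shortest decomposition of this form, one factor does not involve the last argument. The common zero set of these factors contains $0$ and has codimension at most $C(d)k$. On it, $T(w,x^2,\dots,x^{d-1},\cdot)=0$.

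Since this holds for every $w\in W$, the set in Part~\ref{geometric} of Theorem~\ref{thm ranks} has codimension at most $2(k+1)+C(d)k$. That theorem completes the induction.
\end{proof}

\begin{thebibliography}{DKSS13}

\bibitem[AKZ21]{AKZ21} K. Adiprasito, D. Kazhdan and T. Ziegler, \emph{On the Schmidt and analytic ranks for trilinear forms}, arXiv:2102.03659.

\bibitem[CM23]{CM23} A. Cohen and G. Moshkovitz, \emph{Partition and analytic rank are equivalent over large fields}, Duke Math. J. \textbf{172} (2023).

\bibitem[DKSS13]{DKSS13} Z. Dvir, S. Kopparty, S. Saraf and M. Sudan, \emph{Extensions to the method of multiplicities, with applications to Kakeya sets and mergers}, SIAM J. Comput. \textbf{42} (2013).

\bibitem[Erd45]{Erd45} P. Erd\H os, \emph{On a lemma of Littlewood and Offord}, Bull. Amer. Math. Soc. \textbf{51} (1945).

\bibitem[Fal91]{Fal91} G. Faltings, \emph{Diophantine approximation on abelian varieties}, Ann. of Math. \textbf{133} (1991).

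\bibitem[FJZ22]{FJZ22} A. Ferber, V. Jain and Y. Zhao, \emph{On the number of Hadamard matrices via anti-concentration}, Combin. Probab. Comput. \textbf{31} (2022).

\bibitem[Fla62]{Fla62} H. Flanders, \emph{On spaces of linear transformations with bounded rank}, J. London Math. Soc. \textbf{37} (1962).

\bibitem[FKS23]{FKS23} J. Fox, M. Kwan and H. Spink, \emph{Geometric and o-minimal Littlewood-Offord problems}, Ann. Probab. \textbf{51} (2023).

\bibitem[FGG15]{FGG15} O. Friedland, O. Giladi and O. Gu\'edon, \emph{Inverse Littlewood-Offord problems for quasi-norms}, arXiv:1510.03937.

\bibitem[Ful98]{Ful98} W. Fulton, \emph{Intersection theory}, 2nd ed., Springer, 1998.

\bibitem[GKZ94]{GKZ94} I. M. Gelfand, M. M. Kapranov and A. V. Zelevinsky, \emph{Discriminants, resultants, and multidimensional determinants}, Birkh\"auser, 1994.

\bibitem[GK25]{GK25} A. Grebennikov and M. Kwan, \emph{Geometric Littlewood-Offord problems via lattice point counting}, arXiv:2505.24699.

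\bibitem[Gur04]{Gur04} L. Gurvits, \emph{Combinatorial and algorithmic aspects of hyperbolic polynomials}, arXiv:math/0404474.

\bibitem[Hal77]{Hal77} G. Hal\'asz, \emph{Estimates for the concentration function of combinatorial number theory and probability}, Period. Math. Hungar. \textbf{8} (1977).

\bibitem[KLP21]{KLP21} D. Kazhdan, A. Lampert and A. Polishchuk, \emph{Schmidt rank and singularities}, arXiv:2104.10198.

\bibitem[Kle70]{Kle70} D. J. Kleitman, \emph{On a lemma of Littlewood and Offord on the distributions of linear combinations of vectors}, Adv. Math. \textbf{5} (1970).

\bibitem[KS23]{KS23} M. Kwan and L. Sauermann, \emph{Resolution of the quadratic Littlewood-Offord problem}, arXiv:2312.13826.

\bibitem[NV11]{NV11} H. Nguyen and V. Vu, \emph{Optimal inverse Littlewood-Offord theorems}, Adv. Math. \textbf{226} (2011).

\bibitem[Odl88]{Odl88} A. M. Odlyzko, \emph{On subspaces spanned by random selections of $\pm1$ vectors}, J. Combin. Theory Ser. A \textbf{47} (1988).

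\bibitem[Phi86]{Phi86} P. Philippon, \emph{Lemmes de z\'eros dans les groupes alg\'ebriques commutatifs}, Bull. Soc. Math. France \textbf{114} (1986).

\bibitem[SS65]{SS65} A. S\'ark\"ozy and E. Szemer\'edi, \emph{\"Uber ein Problem von Erd\H os und Moser}, Acta Arith. \textbf{11} (1965).

\bibitem[Sch85]{Sch85} W. M. Schmidt, \emph{The density of integer points on homogeneous varieties}, Acta Math. \textbf{154} (1985).

\bibitem[Sta80]{Sta80} R. P. Stanley, \emph{Weyl groups, the hard Lefschetz theorem, and the Sperner property}, SIAM J. Algebraic Discrete Methods \textbf{1} (1980).

\bibitem[Tao17]{Tao17} T. Tao, \emph{Inverse theorems for sets and measures of polynomial growth}, Q. J. Math. \textbf{68} (2017).

\bibitem[TV06]{TVBook} T. Tao and V. Vu, \emph{Additive combinatorics}, Cambridge University Press, 2006.

\bibitem[TV09]{TV09} T. Tao and V. Vu, \emph{Inverse Littlewood-Offord theorems and the condition number of random discrete matrices}, Ann. of Math. \textbf{169} (2009).

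\bibitem[TV12]{TV12} T. Tao and V. Vu, \emph{The Littlewood-Offord problem in high dimensions and a conjecture of Frankl and F\"uredi}, Combinatorica \textbf{32} (2012).

\end{thebibliography}
\end{document}
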